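# Divide and Conquer Dynamic Programming on Arbitrary Data: A Sharp Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide and conquer dynamic programming avoids the quadratic cost of $\ell_0$-penalized change point detection by fitting few intervals and then refining. We ask how much of the objective such a method must give up when nothing is assumed about the data. Call a segmentation $c$-optimal if its objective is at most the minimum obtained after multiplying the penalty by $c$. For adaptive, randomized algorithms that use the model as a black box, we determine the cost of $c$-optimality for every $c$, up to constants. The number of fits is $n^2$ for $c<2$, $n\log n$ for $2\le c<3$ and $n\log\log n$ for $3\le c<4$, and it continues down the inverse Ackermann hierarchy. The total length of the fitted intervals is $n^{1+2/\lfloor c\rfloor}$. Under the strong exponential time hypothesis, the threshold at two also holds for unrestricted algorithms in the sparsity-constrained mean model. In contrast, for penalized mean, regression and precision matrix models, a suitable conquer step reaches factor $1+\epsilon$ on every data set at a cost almost linear in $n$.

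## 1 Introduction

Penalized likelihood is a standard approach to locating multiple change points. Its drawback is cost, since the dynamic program (DP) that minimizes the objective fits a model on each of about $n^2/2$ intervals. Li, Wang and Rinaldo (2023) proposed *divide and conquer dynamic programming* (DCDP) as a remedy. Its divide step runs the DP on a coarse grid, and its conquer step moves each change point while reusing fitted parameters. They prove sharp localization rates for a bounded number of well separated changes of comparable size. These results do not say how close DCDP, or any method of its kind, comes to the objective that it replaces. This paper answers that question.

We are given losses $\ell_i:\Theta\to\mathbb R$ for $i\in[n]$, and we write $L_I=\sum_{i\in I}\ell_i$ for an interval $I$. Using the parameter $\theta$ on $I$ incurs a penalty $\pi_I(\theta)>0$, which depends on $I$ only through $|I|$ and is nondecreasing in $|I|$. The main example is
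$$\pi_I(\theta)=\gamma+\tau\|\theta\|_0+\lambda\sqrt{|I|}\,\|\theta\|_1,\qquad \gamma>0,\quad \tau,\lambda\ge0. \tag{1}$$
We assume that $L_I+b\pi_I$ attains its minimum for every $b\ge1$.

A *segmentation* $f$ is a partition of $[n]$ into intervals $I$, each with a parameter $\theta_I$. Put $L(f)=\sum_I L_I(\theta_I)$ and $\Pi(f)=\sum_I\pi_I(\theta_I)$. The vanilla DP minimizes $L+\Pi$. For $c\ge1$, we call $\widehat f$ *$c$-optimal* if
$$L(\widehat f)+\Pi(\widehat f)\le\min_f\{L(f)+c\,\Pi(f)\}. \tag{2}$$
A partition is $c$-optimal if it satisfies (2) with its best parameters. Definition (2) measures the error in units of the penalty, and it is unaffected by adding constants to the losses.

We obtain three results.

- For arbitrary losses, the black-box cost of $c$-optimality is a step function of $c$, which we determine up to constants (Theorem 2). A subquadratic number of fits suffices if and only if $c\ge2$.
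- The threshold is not an artifact of black-box access. In the mean model with a sparsity constraint, factor two takes time $O(np\log n)$, while any smaller factor takes time $n^{2-o(1)}$ under a standard hypothesis (Theorem 5).
- In penalized versions of the three models of Li et al. (2023), factor $1+\epsilon$ is attainable at almost linear cost (Theorems 4, 6 and 7). A divide step alone cannot do this, even for univariate noiseless data (Theorem 3).

**Structure of the paper.** Section 2 describes two algorithms and the statistical meaning of (2). Section 3 states the main results, and Section 4 discusses their limits. All proofs are in the appendix.

**Relevant literature.** The exact DP is described by Jackson et al. (2005) and Friedrich et al. (2008). Pruning (Killick et al., 2012; Maidstone et al., 2017) often accelerates it but does not improve its known worst-case bound. The schemes of Guha et al. (2006) and Tatti (2019) approximate the *total loss* multiplicatively. For noisy data, that loss is far larger than the penalty, and Acharya et al. (2016) explain why a fixed multiplicative factor does not ensure consistency. The fast methods of Kovács et al. (2023) and Pilliat et al. (2023) have statistical guarantees rather than guarantees on the objective. Condition (2) is modeled on the Lagrangian multiplier preserving property from facility location (Jain and Vazirani, 2001).

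The closest method is Reliever (Qian et al., 2025), which fits $O(n)$ proxy intervals and reuses those fits on nearby intervals. We take the idea of proxies from that work. Its guarantees require distributional assumptions, and its search still visits all intervals when it is combined with the DP.

The interval families in our upper bound for arbitrary losses are the low-hop spanners of a path. Their optimal size goes back to Yao (1982) and Alon and Schieber (1987); see also Le et al. (2022). Their optimal total length is treated by Bhore and Milenković (2025). The lower bounds in these papers concern one fixed graph. Ours must apply to algorithms that adapt, randomize and reuse parameters, so it has to hide a single loss function from a random set of queries. We are not aware of earlier lower bounds for (2), or of an almost linear time guarantee with $c$ near one in high dimensions.

**Notation.** An interval is a set $(s,e]=\{s+1,\dots,e\}\subset[n]$. For matrices $H_i$ we write $H_I=\sum_{i\in I}H_i$, and $\preceq$ is the positive semidefinite order. Running times count arithmetic operations, and $n\ge2$ throughout.

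For integers $x\ge16$, let $\Phi_0(x)=4x$, $\Phi_1(x)=x^2$ and $\Phi_k(x)=\Phi_{k-2}^{(x)}(x)$, where the superscript denotes iteration. Define
$$\alpha_1(n)=n,\qquad \alpha_k(n)=\min\{q\ge1:\Phi_{k-2}^{(q)}(16)\ge n\}\quad(k\ge2).$$
Then $\alpha_2\asymp\log n$, $\alpha_3\asymp\log\log n$ and $\alpha_4\asymp\alpha_5\asymp\log^*n$.

## 2 Methodology

DCDP combines two ideas: it restricts the intervals that are fitted, and it reuses a parameter outside the interval on which it was fitted. We give one algorithm for each idea. A *fit* of $I$ with multiplier $b\ge1$ returns a minimizer and the minimum of $L_I+b\pi_I$. We write $\mathcal F(I)$ for the minimum when $b=1$.

> **Algorithm 1: Restricted DP.**
>
> **Input:** a family $\mathcal H$ of intervals.
>
> Compute $\mathcal F(I)$ for all $I\in\mathcal H$. Set $F_0=0$ and $F_e=\min\{F_s+\mathcal F((s,e]):(s,e]\in\mathcal H\}$.
>
> **Output:** a partition attaining $F_n$.

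The divide step of DCDP takes $\mathcal H$ to be the intervals with both ends on a grid. We will instead use a *$k$-cover*, meaning that every interval is a disjoint union of at most $k$ members of $\mathcal H$.

The second algorithm uses positive definite matrices $H_i$ that describe the curvature of the losses. A *$\delta$-net* is a family of pairs $(J,W)$ of intervals with $J\subset W$ such that:

1. every interval $I$ satisfies $J\subset I\subset W$ for some pair;
2. each of the at most two components $A$ of $W\setminus J$ satisfies $|A|\le\delta|J|$ and $H_A\preceq\delta H_J$.

> **Algorithm 2: Proxy DP.**
>
> **Input:** $\epsilon\in(0,1]$ and a $\delta$-net with $\delta=(\epsilon/400)^2$.
>
> (Divide step) For each pair $(J,W)$, fit $J$ with multiplier $b=1+\epsilon/2$, obtaining $\vartheta_J$.
>
> (Conquer step) Set $F_0=0$. For $t=1,\dots,n$ and each pair with $t\in W$, set
> $$U_t(J,W)=\ell_t(\vartheta_J)+\min\{U_{t-1}(J,W),\ F_{t-1}+\pi_W(\vartheta_J)\},$$
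> where $U_{t-1}(J,W)=\infty$ if $t-1\notin W$. Let $F_t$ be the least of these values.
>
> **Output:** a segmentation attaining $F_n$.

The conquer step is a Viterbi recursion. It finds the best segmentation in which each segment $I$ uses some $\vartheta_J$ with $I\subset W$ and is charged $\pi_W(\vartheta_J)\ge\pi_I(\vartheta_J)$. As in the refinement of DCDP, the parameters stay fixed while the change points move. Here the number of change points is optimized as well.

**Computational complexity.** Apart from its fits, Algorithm 1 takes $O(n+|\mathcal H|)$ operations. Algorithm 2 makes one fit per pair and $\sum|W|$ loss evaluations. Neither needs the minimal spacing or the jump sizes.

**Statistical accuracy.** The next proposition records what (2) provides. Parts (a) and (b) follow the usual model selection argument (Birgé and Massart, 2001). In them, a segmentation is identified with its fitted values.

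**Proposition 1.** *Suppose that the observations are an arbitrary signal $f^*$ plus independent $N(0,\sigma^2)$ noise, that the loss is squared error, and that the penalty is (1). Consider either*

*(a) the $p$-dimensional mean model with $\tau\ge64\sigma^2\log(2np)$, or*

*(b) fixed-design regression on $p$ covariates with $\gamma\ge\sigma^2(8p+48\log n)$.*

*With probability at least $1-n^{-2}$, every $c$-optimal $\widehat f$ satisfies*
$$\|\widehat f-f^*\|^2\le\min_f\{3\|f-f^*\|^2+2(c+1)\Pi(f)\}.$$

*(c) For any losses and $\pi\equiv\gamma$, suppose that the exact DP selects $m$ segments at both penalties $\gamma/2$ and $2\gamma$. Then every $(1+\epsilon)$-optimal segmentation with $\epsilon<1/(2m)$ has exactly $m$ segments.*

For example, Algorithm 1 with a 2-cover estimates a regression function with $m$ pieces from $O(n\log n)$ least squares fits, with mean squared error $O(\sigma^2m(p+\log n)/n)$. The almost linear time bound of Acharya et al. (2016) has an additional term $\sigma\sqrt{m/n}\,\log n$.

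## 3 Main Results

### 3.1 Arbitrary losses

A *black-box algorithm* knows $n$, $c$, $\Theta$ and the penalty. It may request fits, with ties broken by a fixed order on $\Theta$. It may also evaluate $\ell_i(\theta)$, free of charge, for any $i$ and any $\theta$ returned by an earlier fit. It may be adaptive and randomized. On every instance, it must output a $c$-optimal partition with probability at least $2/3$.

Let $N_c(n)$ be the least worst-case expected number of fits among such algorithms. Let $V_c(n)$ be the least worst-case expected total length of the fitted intervals. The first is the relevant cost when fits can be updated from stored sums, as in the complexity analysis of Li et al. (2023). The second is relevant when each fit must read its interval.

**Theorem 2.** *Fix $c\ge1$ and let $k=\lfloor c\rfloor$. As $n\to\infty$, with constants depending only on $c$,*
$$N_c(n)\asymp n\,\alpha_k(n),\qquad V_c(n)\asymp n^{1+2/k}.$$
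*Each upper bound is attained by Algorithm 1 with a fixed family. Both lower bounds already hold within each of the following classes:*

*(a) finite $\Theta$, bounded losses and a constant penalty;*

*(b) linear regression on one covariate, with penalty $\gamma+\tau\|\beta\|_0$.*

The proof is in Appendix B. The first few steps are as follows.

| $c$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[4,5)$ | $[5,6)$ |
|---|---|---|---|---|---|
| Number of fits | $n^2$ | $n\log n$ | $n\log\log n$ | $n\log^*n$ | $n\log^*n$ |
| Total length | $n^3$ | $n^2$ | $n^{5/3}$ | $n^{3/2}$ | $n^{7/5}$ |

Thus, for general losses, adaptivity, randomization and the reuse of parameters improve the cost by at most a constant factor.

**Remark 1 (Stored sums are essential).** If each fit must read its interval, then no constant factor is attainable in almost linear time. Appendix B shows that a total length of $n(\log n)^{O(1)}$ forces $c\gtrsim\log n/\log\log n$.

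A divide step alone obeys the same bounds in the simplest model.

**Theorem 3.** *Let $\ell_i(\mu)=(X_i-\mu)^2$ with $X_i,\mu\in\mathbb R$, and let $\pi\equiv\gamma$. Fix $c\ge 1$ and $k=\lfloor c\rfloor$. Suppose that Algorithm 1 with a fixed family $\mathcal H$ is $c$-optimal on every data set. Then $|\mathcal H|\gtrsim n\alpha_k(n)$ and $\sum_{I\in\mathcal H}|I|\gtrsim n^{1+2/k}$.*

A grid that omits even one time point gives no finite factor, since a large jump can be placed at that point.

### 3.2 Changes in means

Let $X_i\in\mathbb R^p$ be arbitrary, and take $\ell_i(\mu)=\|X_i-\mu\|_2^2$ and $H_i=I_p$. In this model the conquer step overcomes the barrier in Theorem 3.

**Theorem 4.** *Let $\Theta=\mathbb R^p$ with penalty (1). For every data set and every $\epsilon\in(0,1]$, Algorithm 2 returns a $(1+\epsilon)$-optimal segmentation in time $O(\epsilon^{-4}np\log n)$.*

The proof is in Appendix C.

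**Remark 2 (The objective of DCDP).** Li et al. (2023) score an interval by the residual sum of squares at the Lasso mean with tuning parameter $\lambda_0$. Coordinate $j$ of this score exceeds the least squares value by $\min\{|I|\bar X_{I,j}^2,\lambda_0^2/4\}$. The score therefore equals $\min_\mu\{L_I(\mu)+(\lambda_0^2/4)\|\mu\|_0\}$. So Theorem 4 covers their objective, apart from their convention of giving very short intervals a score of zero.

If sparsity is imposed as a constraint, the threshold at two returns, now for unrestricted algorithms. We use the strong exponential time hypothesis (SETH).

**Theorem 5.** *Let $\Theta=\{\mu:\|\mu\|_0\le\mathfrak s\}$ and $\pi\equiv\gamma$, with $\mathfrak s$ and $\gamma$ part of the input. A 2-optimal partition can be computed in time $O(np\log n)$. Under SETH, for every $c<2$ and $\eta>0$, no deterministic algorithm computes a $c$-optimal partition in time $n^{2-\eta}p^{O(1)}$. This holds even if $p=O(\log^2n)$ and the data are integers bounded in terms of $c$.*

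The proof is in Appendix D. The two theorems differ because inflating the penalty (1) also leaves some room in the choice of support, whereas a constraint leaves none.

### 3.3 Changes in regression coefficients

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ be arbitrary. For $\rho>0$, put
$$H_i=x_ix_i^\top+\rho I_p,\qquad \Lambda=1+\max_i\|x_i\|_2^2/\rho. \tag{3}$$
Take $\ell_i(\beta)=(y_i-x_i^\top\beta)^2+\rho\|\beta\|_2^2$. The ridge parameter $\rho$ affects our bounds only through $\log\Lambda$.

**Theorem 6.** *With penalty (1), for every data set and every $\epsilon\in(0,1]$, Algorithm 2 returns a $(1+\epsilon)$-optimal segmentation. It uses $O(\epsilon^{-2}np\log(n\Lambda))$ fits and $O(\epsilon^{-4}np^3\log^3(n\Lambda))$ further operations.*

When $\tau=0$, each fit is a convex problem: a Lasso with a small ridge term.

**Remark 3 (The grid must depend on the design).** The net behind Theorem 6 is built from the covariates, and in general this is unavoidable. With a net chosen in advance, Algorithm 2 is a black-box algorithm. By the proof of Theorem 2(b), which allows a small ridge term, it then needs order $n^2$ fits for any $c<2$.

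### 3.4 Changes in precision matrices

Let $x_i\in\mathbb R^p$ be arbitrary, with $H_i$ and $\Lambda$ as in (3). For positive definite $\Omega$, take $\ell_i(\Omega)=\operatorname{Tr}(\Omega H_i)-\log\det\Omega$. The ridge term ensures that fits exist on short intervals.

**Theorem 7.** *Let $\pi\equiv\gamma$. For every data set and every $\epsilon\in(0,1]$, Algorithm 2 returns a $(1+\epsilon)$-optimal segmentation in time $O(\epsilon^{-4}np^4\log^3(n\Lambda))$.*

Theorems 6 and 7 are proved together with Theorem 4 in Appendix C.

## 4 Discussion

For a general loss, fitting a subquadratic number of intervals costs a factor of two in the penalty, and no black-box refinement recovers it. For the losses of Li et al. (2023), curvature lets a conquer step recover almost all of this factor on any data.

There are two main limitations. First, these are worst-case results. The hard instances are adversarial and do not contradict the statistical guarantees of DCDP. The constant in Algorithm 2 is large, and we report no numerical experiments.

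Second, Theorems 6 and 7 are polynomial in $p$, so they improve on the vanilla DP only when $n$ is large relative to $p$. The upper bounds on fits in Theorem 2 do not depend on the dimension. In regression we also keep the Lasso penalty in the segment cost, whereas Li et al. (2023) drop it after fitting. We prove nothing for that variant.

# Appendix

The appendix has five parts.

1. Appendix A contains three combinatorial lemmas.
2. Appendix B proves Theorems 2 and 3 and Remark 1.
3. Appendix C proves Theorems 4, 6 and 7.
4. Appendix D proves Theorem 5.
5. Appendix E proves Proposition 1.

## A Fundamental lemmas

Each $\Phi_k$ is increasing, satisfies $\Phi_k(x)\ge4x$, and maps powers of two to powers of two. The first lemma is known (see Section 1). We include a proof in our normalization.

**Lemma A.1 (Covers).** *For each fixed $k$, there is a $k$-cover with $O(n\alpha_k(n))$ members. There is also a $k$-cover of total length $O(n^{1+2/k})$.*

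*Proof.* For $k=1$, take all intervals. For an integer $x\ge1$, let $\mathcal S_x$ consist of the intervals joining an integer in $[0,n]$ to the nearest multiple of $x$ on either side. This family has $O(n)$ members and total length $O(nx)$.

For $k=2$, take the union of $\mathcal S_{2^j}$ over $0\le j\le\lceil\log_2(n+1)\rceil$. Given $(s,e]$, choose the largest such $j$ for which $[s,e]$ contains a multiple of $2^j$. This multiple is unique, and splitting there gives at most two members. The size is $O(n\log n)$ and the total length is $O(n^2)$.

For $k\ge3$ we use induction.

**Size.** Put $x_0=1$, $x_1=16$ and $x_{i+1}=\Phi_{k-2}(x_i)$ for $i\ge1$. Let $q\le\alpha_k(n)+1$ be the first index with $x_q\ge n$. For each $i<q$, include $\mathcal S_{x_i}$. In each cell of the grid $x_{i+1}\mathbb Z$, also include a $(k-2)$-cover of the intervals with ends in $x_i\mathbb Z$.

Given $(s,e]$, take the largest $i<q$ such that $[s,e]$ meets $x_i\mathbb Z$. Then $[s,e]$ lies in one cell of $x_{i+1}\mathbb Z$. Splitting at its first and last multiples of $x_i$ leads to at most $1+(k-2)+1$ members.

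Level $i$ has $O(n+(n/x_i)\alpha_{k-2}(x_{i+1}/x_i))$ members. This is $O(n)$ for $i=0$. It is also $O(n)$ for $i\ge1$, because $\alpha_1(x^2/x)=x$ and, for $k\ge4$, $\Phi_{k-2}(x)\le\Phi_{k-4}^{(2x)}(16)$.

**Total length.** Put $x=\lceil n^{2/k}\rceil$. Take $\mathcal S_x$, a 2-cover inside each cell of $x\mathbb Z$, and a $(k-2)$-cover of the intervals with ends in $x\mathbb Z$. This is a $k$-cover. Its total length is $O(nx+x(n/x)^{1+2/(k-2)})=O(n^{1+2/k})$. ∎

A *configuration* consists of $m$ consecutive intervals $B_1,\dots,B_m\subset[n]$, together with sets $T_l\subset B_l$ of $k+1$ *marks* each. An interval is *active* if it is contained in some $B_l$ and contains at least two marks.

**Lemma A.2 (Hidden configuration).** *Fix $k,m\ge1$. There is $c_0>0$ such that the following holds for large $n$. Let $\mathcal Q$ be a random set of intervals with*
$$\mathbb E|\mathcal Q|\le c_0n\alpha_k(n)\qquad\text{or}\qquad\mathbb E\sum_{I\in\mathcal Q}|I|\le c_0n^{1+2/k}.$$
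*Then for some configuration, $\mathcal Q$ contains an active interval with probability at most $1/3$.*

*Proof.* Let $h=\lfloor k/2\rfloor$ and
$$w(x,y)=n^{-1}\,\mathbb E\,\#\{I\in\mathcal Q:x\le|I|<y\}.$$

**Step 1 (A random configuration).** Take integers $1=r_0<\dots<r_h$ with $r_{j+1}\ge2r_j$, and an even integer $y$ with $my\le n/2$. All blocks have a common length $D<y$, chosen as follows.

- For even $k$, we require $y=2r_h$ and set $D=y-1$.
- For odd $k$, we require $y\ge8r_h$ and draw $D$ uniformly from $\{y/2,\dots,y-1\}$.

Independently, draw the left end of $B_1$ uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$. In each block $(s,e]$, mark the points $s+r_j$ and $e+1-r_j$ for $0\le j\le h$. The two innermost marks coincide exactly when $k$ is even, so there are $k+1$ marks.

Fix an interval $I=(u,v]$. If it is active in the block $(s,e]$, then it contains two consecutive marks.

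Suppose that these are $s+r_j$ and $s+r_{j+1}$. Then $r_{j+1}/2\le|I|<y$ and $s\le u<s+r_j$. Given $D$, the second condition has probability at most $2r_j/n$. The mirror image is the same.

The remaining possibility is that $k$ is odd and $I$ contains the two innermost marks. Then $s\le u<s+r_h$ and $D-2r_h<|I|\le D$. In particular $y/4\le|I|<y$. At most $2r_h$ values of $D$ are possible, so this event has probability at most $(4r_h/y)(2r_h/n)$.

Hence the expected number of active members of $\mathcal Q$ is at most $mR$, where
$$R=4\sum_{j<h}r_j\,w(r_{j+1}/2,\,y)+\mathbf 1\{k\text{ odd}\}\,\frac{8r_h^2}{y}\,w(y/4,\,y). \tag{4}$$
By averaging over configurations, it suffices to arrange $mR\le1/3$.

**Step 2 (Total length).** Let $V=n^{-1}\mathbb E\sum_{I\in\mathcal Q}|I|$, so that $w(x,y)\le V/x$. Put $z=\lfloor(n/(8m))^{1/k}\rfloor$, which is at least 2 for large $n$. Take $r_j=z^{2j}$, with $y=2z^k$ for even $k$ and $y=4z^k$ for odd $k$. These choices meet the requirements of Step 1, and (4) gives
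$$R\le(8h+2)V/z^2\le6kV/z^2. \tag{5}$$
This proves the lemma under the second hypothesis. For $k=1$, the first hypothesis implies the second.

**Step 3 (Number of intervals, $k\ge2$).** We use a nested pigeonhole argument of the kind used for bounded-depth circuits (Pudlák, 1994). Let $q=\alpha_k(n)-1-\lceil\log_4(2m)\rceil$. For large $n$ we have $q\ge\alpha_k(n)/2$ and $\Phi_{k-2}^{(q)}(16)\le n/(2m)$.

The iterates of $\Phi_{k-2}$ starting from 16 therefore give $q$ disjoint ranges below $n/(2m)$. One of them, $[x_1,y_1)$ with $y_1=\Phi_{k-2}(x_1)$, has $w_1:=w(x_1,y_1)\le2c_0$.

Suppose that $[x_j,y_j)$ has been chosen, with $y_j=\Phi_{k-2j}(x_j)$ and $j<h$. By definition, it is a union of $x_j$ consecutive ranges of the form $[x,\Phi_{k-2j-2}(x))$. Discard the first, and let $[x_{j+1},y_{j+1})$ be one of the others with the least value of $w$. Then
$$x_{j+1}\ge4x_j,\qquad w_{j+1}:=w(x_{j+1},y_{j+1})\le\frac{w_j}{x_j-1}.$$

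Take $r_j=2x_j$ for $1\le j\le h$, and $y=y_h$. For even $k$, we have $y=4x_h=2r_h$. For odd $k$, we have $y=x_h^2\ge8r_h$, $y/4\ge x_h$ and $r_h^2/y=4$. In both cases $r_jw(r_{j+1}/2,y)\le r_jw_{j+1}\le3w_1$ for all $j<h$. Thus $R\le(12h+32)w_1$, and a small $c_0$ completes the proof. ∎

**Lemma A.3 (Nets).** *Let $0<\delta\le1/2$.*

*(a) If $H_i=I_p$, there is a $\delta$-net with $\sum|W|=O(\delta^{-2}n\log n)$.*

*(b) If $H_i$ is given by (3), put $Q=p\log(n\Lambda)/\delta$. There is a $\delta$-net with $O(nQ)$ pairs and $\sum|W|=O(nQ^2\log n)$. It can be constructed in time $O(np^3\log n+nQ)$.*

*Proof.* **(a)** This is essentially the construction of Qian et al. (2025). For each $j\ge0$ with $2^j\le n$, let $x=\max\{1,\lfloor\delta2^{j-1}\rfloor\}$. Take all $J$ with ends in $x\mathbb Z$ and $2^{j-1}\le|J|<2^{j+1}$. Obtain $W$ by adding $x-1\le\delta|J|$ points on each side, within $[n]$.

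If $2^j\le|I|<2^{j+1}$, rounding the ends of $I$ inward gives such a $J$. Since $x\ge\delta2^j/4$, level $j$ contributes $O(n4^j/x^2)=O(n/\delta^2)$ to $\sum|W|$.

**(b)** We use a determinant potential, as in Abbasi-Yadkori et al. (2011). Let $G_i=\operatorname{diag}(H_i,1)$. Consider a dyadic block $(a,a+2^{j+1}]\cap[n]$, where $a$ is a multiple of $2^{j+1}$, whose midpoint $z=a+2^j$ is less than $n$.

Put $v_1=z+1$. Let $v_{l+1}$ be the least $v>v_l$ in the block with
$$G_{(v_l,v]}\not\preceq\delta\,G_{(z,v_l]}.$$
If there is none, let $v_{l+1}$ be a sentinel one past the block, and stop. Define $z-1=u_1>u_2>\cdots$ symmetrically, with sentinel $a-1$. For all non-sentinel $u_l$ and $v_{l'}$, include the pair
$$J=(u_l,v_{l'}],\qquad W=(u_{l+1}+1,\ v_{l'+1}-1].$$
Also include $J=W=\{i\}$ for each $i$.

Property 2 of a net holds by construction. Property 1 holds because an interval with at least two points straddles the midpoint of the smallest dyadic block that contains it.

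Each non-sentinel step multiplies $\det G_{(z,v_l]}$ by more than $1+\delta$. This determinant lies between $\rho^p$ and $n(n\rho\Lambda)^p$. So each side has $O(Q)$ checkpoints, and a block has $O(\min\{Q,2^j\}^2)$ pairs. Summing over blocks gives both bounds. The construction needs $O(n\log n)$ semidefiniteness tests. ∎

## B Arbitrary losses

**Proof of Theorem 2.**

**Step 1 (Upper bounds).** Let $\mathcal H$ be a $k$-cover, and let $f$ be any segmentation. Split each segment of $f$ into at most $k$ members of $\mathcal H$, keeping its parameter. The loss is unchanged, and the penalty grows by a factor of at most $k\le c$. Hence Algorithm 1 is $c$-optimal, and Lemma A.1 gives both upper bounds.

**Step 2 (Reduction to a hidden configuration).** For each class we will construct a null instance, and a planted instance for each configuration, with two properties.

(i) A fit of a non-active interval returns the same answer on both instances, and the returned parameter has the same losses on both.

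(ii) On the planted instance, every $c$-optimal partition contains an active interval.

Run an algorithm on the null instance. Let $\mathcal Q$ consist of the intervals that it fits and the segments that it outputs. The output adds at most $n$ to both cost measures, which is of smaller order than the claimed bounds.

If the expected cost is at most a sufficiently small multiple of either bound, Lemma A.2 gives a configuration for which $\mathcal Q$ has no active member with probability at least $2/3$. On that event, (i) shows that the run on the planted instance with the same random seed is identical. By (ii), its output is not $c$-optimal. So the algorithm succeeds with probability at most $1/3$, a contradiction.

**Step 3 (Class (a)).** Fix an integer $m>2c/(k+1-c)$. Let $\Theta=[n]\cup\{*_1,\dots,*_m\}$, in this order, and let $\pi\equiv1$. For $j\in[n]$, put $\ell_i(j)=-\mathbf 1\{i=j\}$. Thus every interval can gain one unit by overfitting one observation.

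On the null instance, put $\ell_i(*_l)=k+1$ for all $i$. On the planted instance, put
$$\ell_i(*_l)=\begin{cases}-1,&i\in T_l,\\0,&i\in B_l\setminus T_l,\\k+1,&i\notin B_l.\end{cases}$$
If $I$ is not active, then $L_I(*_l)\ge-1$ for every $l$. A fit therefore returns the first index of $I$ on both instances, and $\mathcal F(I)=0$. This gives (i).

It also shows that a partition without an active interval has objective zero. Now use $*_l$ on $B_l$, and the best parameter on each of the at most two remaining intervals. This segmentation has
$$L+c\Pi\le m(c-k-1)+2(c-1)<0,$$
which gives (ii).

**Step 4 (Class (b)).** Take $m=1$, $\tau\in(1,(k+1)/c)$ and $\gamma=(k+1-c\tau)/(4c)$. Let $y_i=1$ for all $i$. We allow a ridge term with any $0\le\rho\le\gamma/n$, as in Section 3.3.

On the null instance, all $x_i$ are zero. On the planted instance, $x_i=1$ on $T_1$, $x_i=-k$ at the at most two points adjacent to $B_1$, and $x_i=0$ elsewhere.

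Suppose that $I$ contains $t$ marks and $o$ adjacent points. Relative to $\beta=0$, any $\beta$ reduces the loss on $I$ by at most $(t-ko)^2/(t+k^2o)$, read as zero if $t=o=0$. If $I$ is not active, there are three cases:

- $o=0$ and $t\le1$;
- $o=1$ and $t\le k+1$;
- $o=2$ and $t=k+1$.

In each case the reduction is at most $1<\tau$. The fit therefore returns $\beta=0$, which gives (i).

A partition without an active interval has objective at least $n+\gamma$. Using $\beta=1$ on $B_1$ and $\beta=0$ elsewhere gives
$$L+c\Pi\le n-(k+1)+n\rho+c\tau+3c\gamma\le n.$$
This gives (ii). ∎

**Proof of Remark 1.** A $c$-optimal partition is $k$-optimal for $k=\lceil c\rceil$. Use class (a) with factor $k$ and $m=2k+1$. Inequality (5) has explicit constants. It shows that a successful algorithm has either $z<2$ or $V>z^2/(18km)$.

If $V\le(\log n)^{O(1)}$ and $k\le\log n$, then in both cases $(n/(8m))^{1/k}\le(\log n)^{O(1)}$. Hence $k\gtrsim\log n/\log\log n$. ∎

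**Proof of Theorem 3.** Fix $m>2c/(k+1-c)$. If either bound fails with a sufficiently small constant, Lemma A.2 gives a configuration for which $\mathcal H$ has no active member.

Let the data be piecewise constant, with a jump of size $M$ at each block boundary and $M^2/2>c(m+2)\gamma$. The true partition shows that the right side of (2) is at most $c(m+2)\gamma$.

An interval that straddles a jump has loss at least $M^2/2$, so a $c$-optimal output contains no such interval. Each block is then a union of members of $\mathcal H$, each containing at most one mark. The objective is therefore at least $m(k+1)\gamma>c(m+2)\gamma$, a contradiction. ∎

## C The three models

Throughout this section, $c=1+\epsilon$, $b=1+\epsilon/2$, $\delta=(\epsilon/400)^2$ and $\omega=\delta^{-1/2}$.

Let $f^\circ$ minimize $L+c\Pi$, and let $I$ be one of its segments, with parameter $\theta$. Choose a pair in the net with $J\subset I\subset W$, and write $\vartheta=\vartheta_J$. For an interval $A\subset I$, put
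$$\theta_t=\theta+t(\vartheta-\theta),\qquad g_A(t)=L_A(\theta_t)-L_A(\theta).$$

**Lemma C.1 (Curvature).** *In the settings of Theorems 4, 6 and 7, $\theta_t\in\Theta$ for $|t|\le\omega$. Moreover, there are numbers $a_A$ and $q_A,q_J\ge0$ such that, for each component $A$ of $I\setminus J$ and all $|t|\le\omega$,*
$$g_A(t)\le a_At+q_At^2,\qquad q_A\le\delta q_J,\qquad g_J(1)-2g_J(1/2)\ge q_J/7.$$

*Proof.* In the mean and regression models, $g_A$ is a quadratic with leading coefficient $q_A=(\vartheta-\theta)^\top H_A(\vartheta-\theta)$, and $g_A(0)=0$. The same holds for $J$. The net gives $q_A\le\delta q_J$, and $g_J(1)-2g_J(1/2)=q_J/2$.

In the precision model, $\theta=|I|H_I^{-1}$ and $\vartheta=|J|H_J^{-1}$. The net gives
$$H_J\preceq H_I\preceq(1+2\delta)H_J,\qquad |J|\le|I|\le(1+2\delta)|J|.$$
So the eigenvalues $\nu_l$ of $\theta^{-1/2}(\vartheta-\theta)\theta^{-1/2}$ satisfy $|\nu_l|\le2\delta$. For $|t|\le\omega$ we get $|t\nu_l|\le1/2$. Hence $\theta_t$ is positive definite and, for some $a_A$,
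$$g_A(t)=a_At+|A|\sum_l\{t\nu_l-\log(1+t\nu_l)\}.$$

Take $q_A=|A|\sum_l\nu_l^2$, and define $q_J$ likewise. The first claim follows from $x-\log(1+x)\le x^2$ for $|x|\le1/2$. The second follows from $|A|\le\delta|J|$. For the third,
$$g_J(1)-2g_J(1/2)=|J|\sum_l\log\Big(1+\frac{\nu_l^2}{4(1+\nu_l)}\Big)\ge\frac{|J|}{7}\sum_l\nu_l^2.\qquad ∎$$

The next lemma is the key step. The data in $I\setminus J$ are arbitrary and were not used to compute $\vartheta$. However, if they strongly opposed the direction $\vartheta-\theta$, then $f^\circ$ would have given them a segment of their own.

**Lemma C.2 (Proxy).** *We have $L_I(\vartheta)+\pi_W(\vartheta)\le L_I(\theta)+c\,\pi_I(\theta)$.*

*Proof.* Put $P=\pi_J(\theta)+\pi_J(\vartheta)$. For each component $A$ of $I\setminus J$, the form (1) gives
$$\pi_J(\theta_{1/2})\le P,\qquad\pi_A(\theta_{-\omega})\le2P,\qquad\pi_W(\vartheta)\le\pi_J(\vartheta)+\delta P. \tag{6}$$
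The second inequality uses $\|\theta_t\|_0\le\|\theta\|_0+\|\vartheta\|_0$ and $\sqrt{|A|}(1+\omega)\le2\sqrt{|J|}$. The third uses $|W|\le(1+2\delta)|J|$.

**Step 1 (The two parameters are close).** Modify $f^\circ$ by giving $J$ the parameter $\theta_{1/2}$, and keeping $\theta$ on the components of $I\setminus J$. This increases $\Pi$ by at most $\pi_J(\theta_{1/2})+\pi_J(\theta)\le2P$. The optimality of $f^\circ$ gives $g_J(1/2)\ge-2cP\ge-4P$.

The optimality of $\vartheta$ on $J$ gives $g_J(1)-g_J(1/2)\le b\,\pi_J(\theta_{1/2})\le2P$. By Lemma C.1, $q_J\le42P$.

**Step 2 (The margins are cheap).** Let $A$ be a component of $I\setminus J$. Modify $f^\circ$ by giving $A$ the parameter $\theta_{-\omega}$, and keeping $\theta$ on the interval $I\setminus A$. By (6) and the optimality of $f^\circ$,
$$-4P\le g_A(-\omega)\le-a_A\omega+q_A\omega^2.$$
Thus $a_A\le4P/\omega+\omega q_A$. Since $q_A\le42\delta P$,
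$$g_A(1)\le a_A+q_A\le4P/\omega+2\omega q_A\le88\sqrt\delta\,P.$$

**Step 3.** The optimality of $\vartheta$ also gives $g_J(1)\le b\,\pi_J(\theta)-b\,\pi_J(\vartheta)$. Adding the at most two margins and using (6),
$$L_I(\vartheta)+\pi_W(\vartheta)-L_I(\theta)\le b\,\pi_J(\theta)-\frac\epsilon2\pi_J(\vartheta)+177\sqrt\delta\,P.$$
Since $177\sqrt\delta\le\epsilon/2$, the right side is at most $c\,\pi_J(\theta)\le c\,\pi_I(\theta)$. ∎

**Proof of Theorems 4, 6 and 7.** Replace the parameter of each segment of $f^\circ$ by its proxy. The resulting segmentation is available to the conquer step. By Lemma C.2, it is charged at most $L(f^\circ)+c\Pi(f^\circ)$. The objective of the output is at most its charge $F_n$, so (2) holds.

It remains to count operations. In the mean model, prefix sums make each fit and each evaluation cost $O(p)$. Lemma A.3(a) then gives Theorem 4.

In the other two models, apply Lemma A.3(b) with $Q=O(\epsilon^{-2}p\log(n\Lambda))$. A regression loss is evaluated in time $O(p)$, which gives Theorem 6. For precision matrices, an evaluation costs $O(p^2)$, and a fit together with its determinant costs $O(p^3)$ from prefix sums. This gives Theorem 7. ∎

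## D Sparsity-constrained means

We use the following special case of Theorem 1.5 of Chen (2018), which builds on Abboud et al. (2017) and Rubinstein (2018).

**Fact.** *Assume SETH, and fix $t\ge2$ and $\eta>0$. Let $\mathcal A,\mathcal B\subset\{0,1\}^d$ have $N$ elements each, with $d=\lceil\log^2N\rceil$. Put $\mathrm{OPT}=\max_{\mathbf a\in\mathcal A,\mathbf b\in\mathcal B}\langle\mathbf a,\mathbf b\rangle$. No algorithm with running time $O(N^{2-\eta})$ always outputs a number in $[\mathrm{OPT},t\cdot\mathrm{OPT}]$.*

The idea of turning an inner product gap into a factor-two gap in distances comes from Abboud et al. (2017).

**Proof of Theorem 5.** A fit keeps the $\mathfrak s$ coordinates of the sample mean that are largest in absolute value. Given prefix sums, this takes time $O(p)$. Algorithm 1 with a 2-cover therefore gives the upper bound.

For the lower bound, choose an integer $m\ge2$ such that
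$$c\,(1+3/m)(2m+1)<2(2m-1). \tag{7}$$

**Step 1 (The data).** Put $p=2d$ and $n=2mN$. List the vectors $(\mathbf a,-\mathbf a)$ for $\mathbf a\in\mathcal A$, followed by the vectors $(-\mathbf b,\mathbf b)$ for $\mathbf b\in\mathcal B$. Let $Y_1,\dots,Y_n$ be $m$ consecutive copies of this list, and let $Y_0=0$. Define
$$X_i=m\mathbf 1+Y_i-Y_{i-1}.$$
For $\mathfrak s\in[d]$, take $\gamma=(2m+6)\mathfrak s$.

For $I=(u,v]$, put $Z=Y_v-Y_u$. Minimizing first over the nonzero values of $\mu$ gives
$$\min_{\mu\in\Theta}L_I(\mu)=\sum_{i\in I}(\|X_i\|_2^2-\mathfrak sm^2)-G(I),\qquad G(I)=\max_{|S|=\mathfrak s}\sum_{j\in S}\Big(2mZ_j+\frac{Z_j^2}{|I|}\Big).$$
The first sum has the same total over every partition, so we omit it.

Let $\operatorname{top}(Z)$ be the sum of the $\mathfrak s$ largest entries of $Z$. Since $|Z_j|\le2$,
$$2m\operatorname{top}(Z)\le G(I)\le2m\operatorname{top}(Z)+4\mathfrak s.$$
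We have $Z=(Z',-Z')$ for some $Z'$, so $\operatorname{top}(Z)\ge0$. If $Y_u$ and $Y_v$ come from different sets, then $Z'=\pm(\mathbf a+\mathbf b)$. In this case $\operatorname{top}(Z)\le\mathfrak s+\langle\mathbf a,\mathbf b\rangle$, and $\operatorname{top}(Z)=2\mathfrak s$ when $\langle\mathbf a,\mathbf b\rangle\ge\mathfrak s$. In all other cases, $\operatorname{top}(Z)\le\mathfrak s$.

**Step 2 (The gap).** If $\mathrm{OPT}\le\mathfrak s/m$, then $G(I)\le\gamma$ for every $I$.

If $\mathrm{OPT}\ge\mathfrak s$, cut at the $2m$ occurrences of the two vectors in an optimal pair. This gives $2m-1$ segments with $G\ge4m\mathfrak s$, and at most two others with $G\ge0$. By (7), the right side of (2) is at most
$$(2m+1)c\gamma-(2m-1)\,4m\mathfrak s<0.$$
Hence every $c$-optimal partition has a segment with $G(I)>\gamma$.

**Step 3.** Compute a $c$-optimal partition for each $\mathfrak s\in[d]$. Output the largest $\mathfrak s$ for which some segment has $G(I)>\gamma$, or zero if there is none. By Step 2, this number lies in $[\mathrm{OPT},m\cdot\mathrm{OPT}]$.

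A running time of $n^{2-\eta}p^{O(1)}$, where we may assume $\eta<1$, would make the whole procedure run in time $O(N^{2-\eta/2})$. This contradicts the Fact. ∎

## E Statistical accuracy

**Proof of Proposition 1.** Let $\xi$ be the noise. By (2), every $f$ satisfies
$$\|\widehat f-f^*\|^2+\Pi(\widehat f)\le\|f-f^*\|^2+c\,\Pi(f)+2\langle\xi,\widehat f-f\rangle.$$
Since $\|\widehat f-f\|^2\le2\|\widehat f-f^*\|^2+2\|f-f^*\|^2$, parts (a) and (b) follow once we show that
$$2\langle\xi,\widehat f-f\rangle\le\tfrac14\|\widehat f-f\|^2+\Pi(\widehat f)+\Pi(f). \tag{8}$$

**(a)** Let $r=8\sigma^2\log(2np)$. With probability at least $1-n^{-2}$, we have $(\sum_{i\in I}\xi_{ij})^2\le r|I|$ for all $I$ and $j$.

Let $D$ be the sum of the support sizes over all segments of $\widehat f$ and $f$. Working one coordinate at a time, $\widehat f-f$ is a linear combination of at most $2D$ disjoint interval indicators. So the left side of (8) is at most
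$$2\sqrt{2Dr}\,\|\widehat f-f\|\le\tfrac14\|\widehat f-f\|^2+8Dr.$$
Since $\tau\ge8r$, (8) follows.

**(b)** Let $r=\sigma^2(2p+12\log n)$. We use the bound $\mathbb P(\chi_p^2>2p+3x)\le e^{-x}$. With probability at least $1-n^{-2}$, on every interval, the projection of the noise onto the span of the covariates has squared norm at most $r$.

Let $D$ be the total number of segments of $\widehat f$ and $f$. Their common refinement has at most $D$ pieces. So the left side of (8) is at most $\tfrac14\|\widehat f-f\|^2+4Dr$. Since $\gamma\ge4r$, (8) follows.

**(c)** Let $L^{[j]}$ be the least loss with $j$ segments, and let $\widehat f$ have $\widehat m$ segments. By (2),
$$L^{[\widehat m]}-L^{[m]}+\gamma(\widehat m-m)\le\epsilon\gamma m.$$
The optimality of $m$ at the penalties $\gamma/2$ and $2\gamma$ shows that the left side is at least $\gamma|\widehat m-m|/2$. Hence $|\widehat m-m|\le2\epsilon m<1$. ∎
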